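\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{pf}{\par{\it Proof: }}{\hfill\rule{5pt}{5pt}\par\medskip}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}

\title{\LARGE Consensus with Unequal Output Saturations on Nearly Balanced Graphs: A Cube-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim and Ahn showed that agents with saturated outputs reach consensus on an undirected graph exactly when their initial average is within the smallest saturation level. This paper measures how much of that guarantee survives on time-varying directed graphs whose cuts are balanced up to a factor $1+\eps$, $0<\eps\le1$. Let the smallest level be one, and let $R$ be the radius of the largest $\ell_1$ ball about the origin from which $N$ agents reach consensus on every such integrally connected graph. For pairwise distinct levels within a constant factor of each other, we prove that $R$ has order $\min\{N,(N\eps)^{-1}+\eps^{-1/3}\}$. With equal levels, or with a fixed graph, the order is $\min\{N,\eps^{-1}\}$. Thus arbitrarily small differences between the levels reduce the radius of a large network to the order of its cube root, and adding agents can reduce the radius. When $\eps\to0$, $N=o(\eps^{-2/3})$ and the distinct levels tend to one, we also find $R$ up to a factor $1+o(1)$, in terms of Dawson's integral.
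\end{abstract}

\section{INTRODUCTION}

In the consensus problem, each of $N$ agents moves toward the values reported by its neighbors \cite{OM}. If the sensors have limited range, the usual algorithm becomes
\begin{align}\label{sys}
\dot x_i=\sum_{j=1}^N\alpha_{ij}(t)(y_j-y_i),\qquad y_i=\sat_i(x_i):=\operatorname{sign}(x_i)\min\{|x_i|,s_i\},
\end{align}
for $i\in\mathcal V:=\{1,\dots,N\}$. We choose units so that $\min_i s_i=1$. The outputs can agree while the states do not, so consensus depends on the initial state.

Lim and Ahn \cite{LA} found the domain of attraction of (\ref{sys}) for fixed and for time-varying undirected graphs, under connectivity and regularity assumptions. Agents that do not already agree reach consensus if and only if their average satisfies
\begin{align}\label{LAcond}
|\bar x(0)|\le1 .
\end{align}
On a fixed strongly connected directed graph, a weighted average takes the place of $\bar x$. In all these results only the smallest level matters. Time-varying directed graphs, which conserve no average, were left open in \cite{LA}.

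Heterogeneous output saturations in directed networks are also studied in \cite{WS}. Other bounded nonlinearities lead to different problems. In interval consensus \cite{FSHA}, an agent saturates what it transmits but uses its own true state. Under input saturations, unequal levels do not obstruct consensus on uniformly jointly strongly connected graphs \cite{ZZXD}. For the linear algorithm, Hendrickx and Tsitsiklis \cite{HT} proved convergence whenever the weights in the two directions across each cut differ by at most a factor $K$. We use $K=1+\eps$ to measure the distance from the undirected case, and ask how far (\ref{LAcond}) extends.

Let $q$ be the number of distinct levels, and let
\begin{align}\label{rho}
\rho:=\max\{(q\eps)^{-1},\ \eps^{-1/3}\}.
\end{align}
The paper makes three contributions. First, for arbitrary levels and every $K$-cut-balanced, integrally connected graph, consensus is reached if
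\begin{align}\label{newcond}
|\bar x(0)|+160\,\eps E\min\{q,E^2\}\le1,\qquad E:=\|x(0)\|_1 .
\end{align}
The added term is small as long as $E$ is small compared with $\rho$. Second, this range is optimal up to a constant factor. For \emph{every} choice of pairwise distinct levels in $[1,\kappa]$, we construct a graph on which consensus fails from a state with average zero and norm $2000\kappa\rho$. The graph has bidirectional links, has weights in $\{0,1,K\}$, and switches finitely often. Third, for distinct levels that tend to one, $\eps\to0$ and $N=o(\eps^{-2/3})$, we determine the guaranteed radius with its exact constant. The resulting curve rises until $N\approx1.307\eps^{-1/2}$ and then falls. We know of no earlier quantitative bounds of this kind for (\ref{sys}).

The exponent $1/3$ has a simple origin. A saturated agent can hand its excess to an agent of lower level through $m$ relays, which multiplies the excess by $K^{m+1}$. Each repetition needs a new agent to be lifted to its level. A direct lift costs about one unit, but $m$ auxiliary agents reduce the cost to $O(1/m)$. With a budget $E$, one can take $m$ of order $E$. The gain per repetition, of order $\eps E^2$, then exceeds the cost, of order $1/E$, once $\eps E^3$ is large. Condition (\ref{newcond}) shows that no switching rule does better by more than a constant factor.

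Two ingredients come from earlier work. Weighting the agents geometrically by rank is the method of \cite{HT}. The cheap lift adapts the classical principle of counterflow heat exchange, whose versions by pairwise contacts are analyzed in \cite{MP,COK,FR}.

Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:suf} proves the sufficient conditions, and Section~\ref{sec:loss} gives the construction. Section~\ref{sec:ext} contains the exact radii, Section~\ref{sec:num} an example, and Section~\ref{sec:con} some open questions. One proof is completed in the Appendix.

\section{Problem statement and preliminaries}\label{sec:pre}

\subsection{Graph Theory}

The weights $\alpha_{ij}(t)\ge0$ are locally integrable on $[0,\infty)$. For $S\subseteq\mathcal V$, put $\alpha(S)=\sum_{i\in S,\,j\notin S}\alpha_{ij}$. Throughout, $N\ge2$, $K=1+\eps$ and $0<\eps\le1$.

\begin{definition}
A time-varying graph is \emph{admissible} if it has the following two properties.
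\begin{enumerate}
\item It is $K$-cut-balanced: $\alpha(S)\le K\alpha(\mathcal V\setminus S)$ for all $S$ and $t$.
\item It is integrally connected: the pairs $\{i,j\}$ with $\int_0^\infty(\alpha_{ij}+\alpha_{ji})dt=\infty$ form a connected graph on $\mathcal V$.
\end{enumerate}
\end{definition}

The first property holds in particular if $\alpha_{ij}\le K\alpha_{ji}$ for all $i,j$. The \emph{biased path} through agents $i_0,\dots,i_n$ has $\alpha_{i_ki_{k+1}}=1$, $\alpha_{i_{k+1}i_k}=K$, and no other links. On this graph, (\ref{sys}) conserves $\sum_kK^{-k}x_{i_k}$.

\subsection{Problem Formulation}

Number the agents so that $\kappa:=s_1\ge\dots\ge s_N=1$. Let $\nu(\ell)$ be the number of agents with $s_i>\ell$. We write $u^+=\max\{u,0\}$, $\bar x=\frac1N\sum_ix_i$, and $\ee_i$ for the unit vectors. Vector inequalities are componentwise. System (\ref{sys}) has unique global Carath\'eodory solutions, and $-x$ is a solution whenever $x$ is. \emph{Consensus} means that all states converge to the same number.

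\begin{definition}
The \emph{guaranteed radius} $R$ is the supremum of the numbers $r$ such that consensus is reached from every $x(0)$ with $\|x(0)\|_1<r$ on every admissible graph.
\end{definition}

The largest such ball inside the set (\ref{LAcond}) has radius $N$, so $R\le N$. Our aim is to determine $R$. We need two elementary tools.

\begin{lemma}\label{lem:comp}
If $x$ and $z$ solve (\ref{sys}) on the same graph and $x(0)\ge z(0)$, then $x(t)\ge z(t)$ for all $t\ge0$.
\end{lemma}
\begin{pf}
When $z_i>x_i$, we have $\dot z_i-\dot x_i\le\sum_j\alpha_{ij}(z_j-x_j)^+$. Apply Gronwall's inequality to $\sum_i(z_i-x_i)^+$.
\end{pf}

Let $S_\theta=\{i:y_i>\theta\}$ and $\chi(t,\theta)=\min\{\alpha(S_\theta),\alpha(\mathcal V\setminus S_\theta)\}$. The next inequality is a variant of \cite[Lemma 2]{HT}.

\begin{lemma}\label{lem:cut}
Let $\delta\ge0$ and $\pi_1,\dots,\pi_N\ge0$. Suppose that, at a time when (\ref{sys}) holds, $\pi_i=0$ whenever $y_i\le0$, and $\pi_i\ge K\pi_j+\delta$ whenever $y_i>y_j^+$. If the graph is $K$-cut-balanced, then
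\begin{align*}
\sum_i\pi_i\dot x_i\le-\delta\int_0^\infty\chi(t,\theta)\,d\theta .
\end{align*}
\end{lemma}
\begin{pf}
Writing each output difference as the length of an interval gives
\begin{align}\label{layer}
\sum_i\pi_i\dot x_i=\int_{\mathbf R}\ \sum_{i\in S_\theta,\,j\notin S_\theta}(\pi_j\alpha_{ji}-\pi_i\alpha_{ij})\,d\theta .
\end{align}
For $\theta<0$ all the $\pi_j$ in the integrand vanish, so it is nonpositive. For $\theta\ge0$ and a nontrivial cut, let $\pi^*=\max_{j\notin S_\theta}\pi_j$. The integrand is at most $\pi^*\alpha(\mathcal V\setminus S_\theta)-(K\pi^*+\delta)\alpha(S_\theta)\le-\delta\alpha(S_\theta)$.
\end{pf}

\section{Sufficient Conditions}\label{sec:suf}

In this section the graph is admissible, the levels are arbitrary, and $E=\|x(0)\|_1$. Since states and outputs may be ordered differently, we use a Lyapunov function that depends on both the rank of an output and the levels below it.

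Fix a set $\mathcal L\subseteq\{s_1,\dots,s_N\}$ of levels, an integer $M\ge0$, and a function $p:\mathbf Z\to[0,\infty)$ with $p(g+1)\ge Kp(g)$. Define
\begin{align*}
\gamma(\theta)=\sum_{\ell\in\mathcal L,\ \ell<\theta}\min\{M,\nu(\ell)\},\qquad \Gamma=\sum_{\ell\in\mathcal L}\min\{M,\nu(\ell)\}.
\end{align*}
Note that $\gamma(\theta)=0$ for $\theta\le1$. Let $y_{(1)}\ge\dots\ge y_{(N)}$ be the sorted outputs, and let $k_i$ be the rank of agent $i$, with ties broken by index. Set
\begin{align}\label{W}
W(x)=\sum_{k=1}^N\int_0^{y_{(k)}^+}p\big(\gamma(\theta)+1-k\big)\,d\theta+\sum_{i=1}^Np\big(\gamma(s_i)\big)(x_i-s_i)^+ .
\end{align}
This function is Lipschitz, and $0\le W(x)\le p(\Gamma)\|x\|_1$. The \emph{grade} of agent $i$ is $g_i=\gamma(y_i)$ if $x_i>s_i$, and $g_i=\gamma(y_i)+1-k_i$ otherwise. Put $\pi_i=p(g_i)$ if $y_i>0$, and $\pi_i=0$ otherwise.

\begin{lemma}\label{lem:W}
Suppose that, throughout a time interval, at most $M$ outputs exceed $1$, and $x_i>s_i$ occurs only if $s_i\in\mathcal L$. Then, on this interval,
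\begin{enumerate}
\item $y_i>y_j>0$ implies $g_i\ge g_j+1$;
\item $\dot W=\sum_i\pi_i\dot x_i\le0$ almost everywhere.
\end{enumerate}
\end{lemma}
\begin{pf}
1) We always have $\gamma(y_i)+1-k_i\le g_i\le\gamma(y_i)$. Suppose that some $\ell\in\mathcal L$ lies in $[y_j,y_i)$. The $k_i$ largest outputs then exceed $\ell\ge1$, so
\begin{align*}
k_i\le\min\{M,\nu(\ell)\}\le\gamma(y_i)-\gamma(y_j).
\end{align*}
Hence $g_i\ge\gamma(y_j)+1\ge g_j+1$. If there is no such $\ell$, then $\gamma(y_i)=\gamma(y_j)$ and $x_j\le s_j$, and the claim follows from $k_i<k_j$.

2) Two absolutely continuous functions have equal derivatives at almost every time at which they coincide. Hence, almost everywhere, $\dot y_{(k_i)}=\dot y_i$. This derivative vanishes when $y_i$ is $0$ or a level, which are the only kinks of the integrals in (\ref{W}). Likewise, $\dot x_i=0$ almost everywhere on $\{x_i=s_i\}$. An agent with $0<x_i<s_i$ therefore contributes $\pi_i\dot x_i$ through the first sum in (\ref{W}), and an agent with $x_i>s_i$ does so through the second. Any other agent contributes $0=\pi_i\dot x_i$. The sign follows from 1) and Lemma~\ref{lem:cut} with $\delta=0$.
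\end{pf}

We first apply this function to bound the drift of the average.

\begin{lemma}\label{lem:conv}
The limit $x^*=\lim_{t\to\infty}x(t)$ exists, all outputs have the same limit, and
\begin{align}\label{drift}
|\bar x^*-\bar x(0)|\le(K^{qN}-1)E/N .
\end{align}
If consensus fails, then either $x^*\ge\one$ and $\bar x^*>1$, or $x^*\le-\one$ and $\bar x^*<-1$.
\end{lemma}
\begin{pf}
Let $\mathcal L$ contain all levels, let $M=N$, and let $p(g)=\sum_{r=0}^{g+N-1}K^r$, an empty sum being zero. All grades are at least $1-N$, and $p(g+1)=Kp(g)+1$ for $g\ge-N$. By Lemma~\ref{lem:W}, Lemma~\ref{lem:cut} applies with $\delta=1$. Integrate it in time for $x$ and for $-x$. Since $\chi$ is unchanged when a cut is replaced by its complement,
\begin{align*}
\int_0^\infty\!\!\int_{\mathbf R}\chi\,d\theta\,dt\le W(x(0))+W(-x(0))\le p(\Gamma)E\le\frac{K^{qN}-1}{\eps}E .
\end{align*}
The last step uses $\nu(\kappa)=0$, which gives $\Gamma\le(q-1)N$.

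Cut balance yields $\sum_{i,j}\alpha_{ij}|y_i-y_j|\le(1+K)\int\chi\,d\theta$. Thus $\dot x$ is integrable and $x^*$ exists. Integral connectivity then forces a common output limit $y^*\in[-1,1]$. Identity (\ref{layer}) with all $\pi_i=1$ gives $|\sum_i\dot x_i|\le\eps\int\chi\,d\theta$, which proves (\ref{drift}). Finally, $|y^*|<1$ implies $x^*=y^*\one$, and $y^*=\pm1$ implies $\pm x^*\ge\one$.
\end{pf}

For large $N$, estimate (\ref{drift}) is too weak. The proof of the next lemma shows that only $O(E^2)$ agents ever reach the value $1$, so that the levels of the others play no role. Write $\Delta=\eps E\min\{q,E^2\}$.

\begin{lemma}\label{lem:crowd}
If $E\ge1$ and $\Delta\le1/160$, then at all times fewer than $4E$ agents have $x_i\ge1/2$.
\end{lemma}
\begin{pf}
Let $M=\lceil4E\rceil\le5E$ and $n_0=\lceil21E^2\rceil\le22E^2$. Let $\tau_i\in[0,\infty]$ be the first time at which $x_i\ge1$. Let $T$ be the first time $t$ at which

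(a) at least $M$ agents have $x_i(t)\ge1/2$, or

(b) at least $n_0$ agents have $\tau_i\le t$.

\noindent Neither holds at $t=0$. Suppose that $T<\infty$, and take $\mathcal L=\{s_i:\tau_i<T\}$. Lemma~\ref{lem:W} applies on $[0,T)$. Since $|\mathcal L|+1\le\min\{2q,n_0\}$,
\begin{align}\label{two}
K^{\Gamma+M}\le e^{\eps M(|\mathcal L|+1)}\le e^{110\Delta}<2 .
\end{align}

If (a) holds at $T$, choose $p(g)=K^g$. Then
\begin{align*}
2EK^{-M}\le\frac12\sum_{k=1}^MK^{1-k}\le W(x(T))\le W(x(0))\le K^\Gamma E,
\end{align*}
which contradicts (\ref{two}).

If (b) holds at $T$, choose $p(g)=K^g\min\{(g+M)^+,M\}$. We record the progress of the agents toward their first visit to $1$ by
\begin{align*}
G(t)=\sum_i\psi\big(x_i(\min\{t,\tau_i\})\big),\qquad\psi(u)=\min\{(u-\tfrac12)^+,\tfrac12\}.
\end{align*}
Then $G(0)\le E/2$ and $G(T)\ge n_0/2$. Almost everywhere $\dot G=\sum_i\xi_i\dot x_i$, where $\xi_i=1$ if $t<\tau_i$ and $x_i>1/2$, and $\xi_i=0$ otherwise.

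We claim that, on $[0,T)$, the numbers $\pi_i+K^{-M}\xi_i$ satisfy Lemma~\ref{lem:cut} with $\delta=0$. Only pairs with $y_i>y_j$ and $\xi_j=1$ need to be checked. For such a pair, $1/2<y_j<1$ and $2\le k_j<M$, so $-M<g_j\le-1$. Therefore
\begin{align*}
\pi_i\ge p(g_j+1)=Kp(g_j)+K^{g_j+1}\ge K(\pi_j+K^{-M}),
\end{align*}
as claimed. Hence $W+K^{-M}G$ is nonincreasing on $[0,T]$. By (\ref{two}),
\begin{align*}
G(T)\le G(0)+K^{\Gamma+M}ME<\tfrac12E+10E^2\le n_0/2,
\end{align*}
a contradiction. Thus $T=\infty$.
\end{pf}

\begin{theorem}\label{thm:suf}
For any levels and any admissible graph, condition (\ref{newcond}) implies consensus.
\end{theorem}
\begin{pf}
If $E\le1$, comparison with the equilibria $\pm\one$ gives $|\bar x^*|\le1$, and Lemma~\ref{lem:conv} applies. Let $E\ge1$, and note that (\ref{newcond}) gives $\Delta\le1/160$.

1) $N\ge4E$. Lemma~\ref{lem:crowd}, applied to $x$ and to $-x$, excludes both $x^*\ge\one$ and $x^*\le-\one$.

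2) $N<4E$. Now $q<4E^2$, so $\eps qE\le4\Delta$ and $\eps qN\le16\Delta\le1/10$. Thus $K^{qN}-1\le2\eps qN$, and (\ref{drift}) gives $|\bar x^*|\le|\bar x(0)|+8\Delta\le1$.

In both cases consensus follows from Lemma~\ref{lem:conv}.
\end{pf}

A third use of $W$ gives a bound that will turn out to have the exact constant for moderate $N$.

\begin{lemma}\label{lem:sum}
Let $\Gamma_m=\sum_\ell\min\{m,\nu(\ell)\}$, summed over the distinct levels. Then
\begin{align*}
R\ge\sum_{m=0}^{N-1}K^{-m-\Gamma_m}.
\end{align*}
\end{lemma}
\begin{pf}
Suppose that consensus fails. By symmetry, assume that $x(\infty):=x^*\ge\one$. For $0\le m\le N$, let $T_m\in[0,\infty]$ be the first time at which at least $m$ agents have $x_i\ge1$. Let $W_m$ be (\ref{W}) with all levels in $\mathcal L$, with $M=m$, and with $p(g)=K^{g-\Gamma_m}$. Put
\begin{align*}
V_m(t)=W_m(x(t))-\sum_{k=1}^mK^{1-k-\Gamma_m}.
\end{align*}
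By Lemma~\ref{lem:W} and continuity, $V_m(T_{m+1})\le V_m(T_m)$.

When at least $m$ agents have $x_i\ge1$, $V_m$ is obtained from $W_m$ by starting the first $m$ integrals at $1$ instead of $0$. In particular, $V_N(T_N)\ge0$. At time $T_{m+1}$, starting the next integral at $1$ as well subtracts $K^{-m-\Gamma_m}$. Moreover, the exponent $\gamma(\theta)-\Gamma_m=-\sum_{\ell\ge\theta}\min\{m,\nu(\ell)\}$ is nonincreasing in $m$. Hence
\begin{align*}
V_{m+1}(T_{m+1})\le V_m(T_{m+1})-K^{-m-\Gamma_m}\le V_m(T_m)-K^{-m-\Gamma_m}.
\end{align*}
Summing over $m$ and using $V_0(0)\le E$ gives $E\ge\sum_{m<N}K^{-m-\Gamma_m}$.
\end{pf}

\section{Loss of Consensus}\label{sec:loss}

\subsection{Elementary Moves}

A \emph{schedule} is a piecewise constant graph on a finite time interval, with finitely many pieces and weights in $\{0,1,K\}$, such that $\alpha_{ij}>0$ if and only if $\alpha_{ji}>0$. Every schedule is $K$-cut-balanced. We say that $x$ \emph{can be steered to} $z$ if some schedule takes $x$ to a state that is at least $z$. By Lemma~\ref{lem:comp}, this relation is transitive. In describing a schedule we may therefore lower any state at any time.

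A symmetric unit link between $i$ and $j$ \emph{transfers} an amount $d\ge0$ from $i$ to $j$ in finite time if $\sat_i(x_i-d)>\sat_j(x_j+d)$. In particular, an agent $a$ with $x_a\ge s_a$ can spend its \emph{excess} $x_a-s_a$ to raise another agent to any state whose output is below $s_a$.

\begin{definition}
A state is \emph{vulnerable} if it can be steered to a state $z$ such that $\bar z>1$, or such that $\sum_{k=0}^{N-1}K^{-k}(z_{i_k}-1)>0$ for some ordering $i_0,\dots,i_{N-1}$ of the agents.
\end{definition}

\begin{lemma}\label{lem:vul}
If $x(0)$ is vulnerable and some $x_i(0)\le1$, then consensus fails on an admissible graph that consists of a schedule followed by a fixed path.
\end{lemma}
\begin{pf}
After the schedule, use the undirected or the biased path through all agents forever. A weighted average larger than $1$ is then conserved, so a consensus value $C$ would exceed $1$. By Lemma~\ref{lem:conv}, $\sat_j(C)=\sat_N(C)=1$ for all $j$, so all levels equal $1$. But then $\dot x_i\le0$ whenever $x_i\ge1$, and agent $i$ never exceeds $1$.
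\end{pf}

In the next two lemmas, $a$ and $b$ are agents with $s_a>s_b$. The \emph{relays} are $m\ge0$ further agents with levels at least $s_a$. Their \emph{deficit} $D$ is the sum of $(s_a-x_i)^+$ over the relays. Agents that are not mentioned keep their states.

\begin{lemma}\label{lem:pump}
Let $u\ge0$, $x_a\ge s_a+D+u$ and $x_b\ge s_b$. Then $x$ can be steered to a state in which $a$ is at $s_a$, the relays are at $s_b$, and $b$ is at $s_b+K^{m+1}u$.
\end{lemma}
\begin{pf}
Choose $d>0$ and $s_a=z_0>z_1>\dots>z_{m+1}=s_b$ with $z_k-z_{k+1}=dK^k$. Raise or lower the $k$th relay to $z_k$, at a total cost to $a$ of at most $D$. Then activate the biased path from $a$ through the relays to $b$. While $x_a\ge s_a$, the $k$th relay has velocity $K(z_{k-1}-z_k)-(z_k-z_{k+1})=0$, and $\dot x_a=-d$, $\dot x_b=dK^{m+1}$. Stop after time $u/d$.
\end{pf}

Lemma~\ref{lem:pump} requires $b$ to be at its level already. We now lift $b$ there at a small cost. For $h>0$, a \emph{ramp of step $h$ for $b$} consists of further agents $c_k$, one for each integer $3\le k\le s_b/h$, with $s_{c_k}\ge s_b$ and $x_{c_k}=kh$.

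\begin{lemma}\label{lem:round}
Suppose that such a ramp is present, $x_b\ge0$, and $x_a\ge s_a+P$ with $P\ge D+5h$. Then $x$ can be steered to a state in which the ramp is restored, $a$ is at $0$, the relays are at $s_b$, and $b$ has excess $K^{m+1}(P-D-5h)$.
\end{lemma}
\begin{pf}
Lower $b$ to $0$ and let $J=\lfloor s_b/h\rfloor$. If $J\le4$, then $a$ raises $b$ to $s_b<5h$ directly, and Lemma~\ref{lem:pump} finishes the proof. Let $J\ge5$.

Step 1. For $k=3,\dots,J$ in turn, transfer $h$ from $c_k$ to $b$. This is possible because it leaves $c_k$ at $(k-1)h$ and $b$ at $(k-2)h$.

Step 2. Agent $a$ raises $b$ from $(J-2)h$ to $s_b$, at a cost below $3h$. It also restores $c_{J-1}$ and $c_J$, at a cost of $2h$.

Step 3. Apply Lemma~\ref{lem:pump} with $u=P-D-5h$, and then lower $a$ from $s_a$ to $Jh$.

Step 4. For $k=J-2,\dots,3$ in turn, transfer $h$ from $a$ to $c_k$. This is possible because it leaves $a$ at $(k+1)h$ and $c_k$ at $kh$. Finally, lower $a$ to $0$.
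\end{pf}

We call one application of Lemma~\ref{lem:round} a \emph{round}.

\subsection{Order of the Guaranteed Radius}

The construction needs enough agents with high levels to serve as relays and as the ramp.

\begin{assumption}\label{ass}
The agents $i>\lceil N/3\rceil$ have at least $q/2$ distinct levels.
\end{assumption}

These are at least half of the agents. The assumption thus holds for pairwise distinct levels and, more generally, whenever each level is shared by the same number of agents.

\begin{theorem}\label{thm:loss}
Let Assumption~\ref{ass} hold, let $a=\lceil N/3\rceil+1$, and let $E\ge1000\kappa\rho$. Then the zero-average state $E(\ee_a-\ee_1)$ is vulnerable, and hence so is $E\ee_a$. From each of them, consensus fails on some admissible graph.
\end{theorem}
\begin{pf}
By Lemma~\ref{lem:vul}, it suffices to show that $E(\ee_a-\ee_1)$ is vulnerable. Among the agents $i\ge a$, choose $a_0=a,a_1,\dots,a_n$ with strictly decreasing levels, one for each level that occurs.

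If $n=0$, then $q\le2$ and $\eps E>3$. Order the agents with $a$ first and $1$ last. Vulnerability follows from
\begin{align*}
E(1-K^{1-N})=\eps E\sum_{k=1}^{N-1}K^{-k}>\sum_{k=0}^{N-1}K^{-k}.
\end{align*}
From now on let $n\ge1$. Then $N\ge3$ and $n\ge q/4\ge250\kappa/(\eps E)$.

Step 1 (preparation). Set
\begin{align*}
U=\min\{N,2/\eps\},\qquad B=U/6,\qquad r=\min\{E/(4\kappa),B\},\qquad h=\kappa/r .
\end{align*}
We have
\begin{align}\label{pay}
\eps r^2E\ge80\kappa .
\end{align}
For $r=E/(4\kappa)$, this follows from $\eps E^3\ge(1000\kappa)^3$. For $r=N/6$, it follows from $\eps NE\ge1000\kappa$ and $N\ge3$. For $r=1/(3\eps)$, it follows from $E\ge1000\kappa$.

A ramp of step $h$ for $a_1$ has fewer than $r\le B$ members and contains a ramp for every later $a_j$. We will use at most $B$ relays. Together these are fewer than $N/3$ agents, so they can be taken from $\{2,\dots,\lceil N/3\rceil\}$. Agent $a_0$ builds the ramp at a cost of at most $\kappa r$. It keeps an excess of at least $Q_0:=E-\kappa-\kappa r\ge E/2$.

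Step 2 (growth). Define
\begin{align*}
\mu_j=\min\{Q_j/(2\kappa),B\},\qquad Q_{j+1}=Q_j(1+\eps\mu_j/4),\qquad m_j=\lfloor\mu_j\rfloor,\quad m_{-1}=0 .
\end{align*}
These sequences are nondecreasing, and $r\le\mu_j\le1/\eps$. By (\ref{pay}),
\begin{align}\label{small}
5h\le\eps\mu_jQ_j/8\le Q_j/8 .
\end{align}
We claim that after $j$ rounds, agent $a_j$ has excess at least $Q_j-\kappa m_{j-1}$ and there are $m_{j-1}$ relays at $s_{a_j}$. This holds for $j=0$. Given the claim for $j<n$, add $m_j-m_{j-1}$ new relays, so that $D\le\kappa(m_j-m_{j-1})$. Perform a round from $a_j$ to $a_{j+1}$, which is allowed because $Q_j-\kappa m_j\ge Q_j/2\ge5h$. Since $K^{m_j+1}\ge1+\eps\mu_j$, the new excess is at least
\begin{align*}
(Q_j-\kappa m_j-5h)+\eps\mu_j(Q_j/2-5h)\ge Q_{j+1}-\kappa m_j,
\end{align*}
by (\ref{small}). This proves the claim.

Step 3 (counting rounds). If $\mu_j<B$, then
\begin{align*}
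\frac1{Q_j}-\frac1{Q_{j+1}}\ge\frac{\eps\mu_j}{5Q_j}=\frac{\eps}{10\kappa}.
\end{align*}
As $1/Q_0\le2/E$, at most $20\kappa/(\eps E)$ rounds are of this kind. Each other round increases $Q_j$ by at least $\eps BE/8=\eps UE/48$, and there are more than $96\kappa/(\eps E)$ of them. Thus $Q_n\ge Q_0+2\kappa U$. Since $U\ge2$, the final excess of $a_n$ is at least
\begin{align*}
Q_n-\kappa B\ge E+2\kappa U-\kappa-2\kappa B\ge E+U .
\end{align*}
Agent $1$ is still at $-E$, and all other states are nonnegative. Order the agents with $a_n$ first. Then $\sum_kK^{-k}z_{i_k}>U\ge\sum_{k<N}K^{-k}$, as required.
\end{pf}

The two bounds now combine into the main result.

\begin{theorem}\label{thm:main}
For all $N\ge2$, all $0<\eps\le1$ and all levels satisfying Assumption~\ref{ass},
\begin{align*}
\tfrac1{320}\min\{N,\rho\}\le R\le1000\kappa\min\{N,\rho\}.
\end{align*}
The lower bound needs no assumption on the levels. In particular, for pairwise distinct levels with bounded $\kappa$,
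\begin{align*}
R\asymp\begin{cases}N,&N\le\eps^{-1/2},\\ (N\eps)^{-1},&\eps^{-1/2}\le N\le\eps^{-2/3},\\ \eps^{-1/3},&N\ge\eps^{-2/3}.\end{cases}
\end{align*}
\end{theorem}
\begin{pf}
If $\|x(0)\|_1\le\min\{N,\rho\}/320$, both terms on the left of (\ref{newcond}) are at most $1/2$, and Theorem~\ref{thm:suf} applies. The upper bound follows from Theorem~\ref{thm:loss} and $R\le N$.
\end{pf}

\begin{remark}
The failure is not due to poor connectivity. Vulnerability is a strict inequality reached in finite time. By continuous dependence, it persists when a small symmetric weight is added to every pair during the schedule. The graph is then strongly connected at every instant, and its nonzero weights take finitely many values.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Equal levels and fixed graphs}

The cube root needs both unequal levels and switching. Without either one, the radius is exactly
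\begin{align*}
R_0:=\sum_{m=0}^{N-1}K^{-m}\asymp\min\{N,1/\eps\}.
\end{align*}
Indeed, on a fixed biased path through all agents, consensus fails if the first agent starts above $R_0$ and the others at zero. For equal levels, all $\Gamma_m$ vanish, and Lemma~\ref{lem:sum} gives $R\ge R_0$.

For arbitrary levels and a fixed admissible graph, which is strongly connected, let $\lambda$ be the positive left null vector of the Laplacian with $\sum_i\lambda_i=1$. Then $\sum_{i\in S,j\notin S}(\lambda_i\alpha_{ij}-\lambda_j\alpha_{ji})=0$ for every $S$. Taking for $S$ the $k$ largest entries gives $\lambda_{(k)}\le K\lambda_{(k+1)}$, and so $\lambda_{(1)}\le1/R_0$. Hence $\|x(0)\|_1\le R_0$ implies $|\lambda^Tx(0)|\le1$. This is the condition for consensus in \cite[Section V-B]{LA}; its sufficiency also follows from Lemma~\ref{lem:conv}, since $\lambda^Tx$ is conserved.

\subsection{Asymptotically exact radius}

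Let $F(v)=e^{-v^2}\int_0^ve^{u^2}du$ be Dawson's integral. With $f(u)=Nu-u^2/2$, define
\begin{align*}
\Lambda:=\int_0^Ne^{-\eps f(u)}du=\sqrt{2/\eps}\;F\big(N\sqrt{\eps/2}\big).
\end{align*}

\begin{theorem}\label{thm:daw}
For pairwise distinct levels, $R\ge e^{-\eps N/2}\Lambda$. Along any sequence of such systems with $\eps\to0$, $N=o(\eps^{-2/3})$ and $\kappa\to1$, we have $R/\Lambda\to1$.
\end{theorem}
\begin{pf}
For distinct levels and $m<N$, $\Gamma_m=\sum_{j=0}^{N-1}\min\{m,j\}=mN-m(m+1)/2$. Thus $m+\Gamma_m=f(m)+m/2$. Since $K\le e^\eps$ and $f$ increases on $[0,N]$, Lemma~\ref{lem:sum} gives the first claim. It implies $\liminf R/\Lambda\ge1$, because $\eps N\to0$. The matching construction is in the Appendix.
\end{pf}

The function $F$ attains its maximum $0.5410\ldots$ at $0.9241\ldots$. So $\Lambda$ is largest at $N\approx1.307\eps^{-1/2}$, where it is about $0.765\eps^{-1/2}$. The exponent $2/3$ in Theorem~\ref{thm:daw} cannot be increased. If $N\eps^{2/3}\to\infty$, then $\Lambda\le2/(N\eps)=o(\eps^{-1/3})$, and Theorem~\ref{thm:main} gives $R/\Lambda\to\infty$.

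\section{Numerical example}\label{sec:num}

Let $\eps=10^{-6}$, and take any pairwise distinct levels in $[1,1.001]$ with smallest level $1$. The following figures are evaluations of the bounds above.

For $N=1300$, Theorem~\ref{thm:daw} gives $R>760$.

For $N=10^5$, start from $420\,\ee_{404}$ and let $h=1/270$. Of the first $403$ agents, use $268$ as the ramp and $135$ as relays. The ramp, the deficit of the relays and the level of agent $404$ together take less than $272$, which leaves more than $148$. Each round turns an available excess $P$ into at least $1.000136\,(P-1/54)$. The fixed point of this map is below $137$. After the $99596$ available rounds, the excess is above $11\cdot1.000136^{99596}>N$. Hence $R\le420$, and the larger network has the smaller radius.

For the same $N=10^5$, the radius is $10^5$ on undirected graphs. It is $R_0>95000$ if the levels are equal or the graph is fixed.

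\section{Conclusions and Future Work}\label{sec:con}

On undirected graphs and on fixed directed graphs, consensus under output saturations depends only on the smallest level. Under switching with imbalance $\eps$, the number of distinct levels matters as well. The average condition extends, with a correction, to initial states whose norm is a small multiple of $\rho$. For levels of bounded ratio that satisfy Assumption~\ref{ass}, it extends no further, up to a constant factor.

Three questions remain.
1) In the cube-root regime we have found the order of $R$, but not its constant.
2) Our bounds differ by a factor of order $\kappa$, so they do not settle the case of widely spread levels.
3) The radius is a worst case over graphs, attained by carefully ordered switching. We do not know what it becomes under random switching.

\appendix[Proof of the Upper Bound in Theorem~\ref{thm:daw}]

We send the excess through the levels in several portions, and use each amplified portion to provide more relays for the next.

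Passing to a subsequence, assume that $\eps N^2\to\sigma\in[0,\infty]$. If $\sigma=0$, then $\Lambda\sim N\ge R$ and we are done. If $0<\sigma<\infty$, then $\Lambda\asymp N\to\infty$. If $\sigma=\infty$, dominated convergence gives $\eps N\Lambda\to1$, so $\Lambda=o(N)$. In the last two cases, $\Lambda\to\infty$ and $N=o(\Lambda^2)$.

Fix $\eta\in(0,1/4)$. Let $\omega=e^{\eta\sigma}$ if $\sigma<\infty$, and $\omega=1$ otherwise. Put
\begin{align*}
w=\lceil\eta\Lambda\rceil,\qquad h=\kappa/w,\qquad n=N-w-1,\qquad a_j=w+1+j\quad(0\le j\le n).
\end{align*}
Note that $5hN=o(\Lambda)$. We show that, far enough along the sequence, $E\ee_{a_0}$ is vulnerable for
\begin{align*}
E=\big(\omega(1+\eta)+5\eta\big)\Lambda .
\end{align*}
Lemma~\ref{lem:vul} and $\eta\to0$ then give $\limsup R/\Lambda\le1$. To begin, $a_0$ builds a ramp of step $h$ for $a_1$ from the first $w$ agents, at a cost of at most $\kappa w$.

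Step 1 (one pass). Let $0\le m<n$ with $m=O(\Lambda)$. Suppose that $a_1,\dots,a_m$ are at $1-1/N$ or above, and that all states are nonnegative. Agent $a_0$ raises $a_1,\dots,a_{m+1}$ to their own levels, at a cost of at most $m(\kappa-1+1/N)+\kappa=o(\Lambda)$. It then transfers a portion $u\ge5hN$ to $a_1$.

For $j=1,\dots,m$, move the excess from $a_j$ to $a_{j+1}$ by Lemma~\ref{lem:pump}, with relays $a_1,\dots,a_{j-1}$. For $j>m$, move it by Lemma~\ref{lem:round}, with relays $a_1,\dots,a_m$. The deficit is zero every time. Move $j$ subtracts at most $5h$ and then multiplies by at least $K^{\min\{j,m\}}$. So for $m<l\le n$, the excess that arrives at $a_l$ is at least
\begin{align}\label{pass}
K^{ml-m(m+1)/2}\,(u-5hN).
\end{align}
For $l=n$, the exponent equals $f(m)-m(w+3/2)$. Take
\begin{align*}
u=u_m:=5hN+wK^{-f(m)+m(w+3/2)} .
\end{align*}
Then $a_n$ receives an excess of at least $w$. If $m+w<n$, it can raise $a_{m+1},\dots,a_{m+w}$ to $1-1/N$. The agents $a_1,\dots,a_m$ are at $1$ or above, and the ramp is intact. The hypothesis of this step now holds with $m+w$ in place of $m$.

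Step 2 (total cost). Make $H$ passes, with $m=0,w,\dots,(H-1)w$. If $\sigma<\infty$, take $H=\lfloor(n-1)/w\rfloor$. If $\sigma=\infty$, take a fixed integer $H$ with $\eta e^{H\eta/3}\ge1000$. In both cases $H$ is bounded, and eventually $Hw<n$.

For these $m$, $\eps f(m)$ is bounded, so $K^{-f(m)}=(1+o(1))e^{-\eps f(m)}$. Also, $\eps m(w+3/2)$ is at most $\eta\sigma+o(1)$ if $\sigma<\infty$, and it is $O(\eps\Lambda^2)=o(1)$ if $\sigma=\infty$. Since $f$ increases on $[0,N]$,
\begin{align*}
\sum_{j=0}^{H-1}u_{jw}\le o(\Lambda)+(\omega+o(1))\sum_{j=0}^{H-1}we^{-\eps f(jw)}\le(\omega+o(1))(w+\Lambda).
\end{align*}
Thus $a_0$ can pay for the ramp and for all passes, and it retains an excess of at least $(4\eta-o(1))\Lambda$.

Step 3 (conclusion). If $\sigma<\infty$, then $Hw\ge N-2w-2$. The sum of the states is eventually at least $Hw(1-1/N)+3w\ge N+w-3>N$, so the initial state is vulnerable.

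If $\sigma=\infty$, make one more pass with $m=Hw$ and $u=3w$, and stop it at $a_l=\lceil N/3\rceil+1$. Here $l\sim N/3$ and $m=o(N)$. By (\ref{pass}), this agent receives at least
\begin{align*}
(3-o(1))\,\eta e^{H\eta/3}\Lambda\ge(3000-o(1))\Lambda .
\end{align*}
Eventually $\rho=1/(N\eps)\sim\Lambda$, so this amount exceeds $1000\kappa\rho$. All other states are nonnegative. By Theorem~\ref{thm:loss} and transitivity, the initial state is vulnerable. \hfill\rule{5pt}{5pt}

\begin{thebibliography}{9}
\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, pp. 1520--1533, 2004.
\bibitem{LA} Y.-H. Lim and H.-S. Ahn, ``Consensus with output saturations,'' arXiv:1606.05980, 2016.
\bibitem{WS} Q. Wang and C. Sun, ``Conditions for consensus in directed networks of agents with heterogeneous output saturation,'' \emph{IET Control Theory Appl.}, 2016.
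\bibitem{FSHA} A. Fontan, G. Shi, X. Hu, and C. Altafini, ``Interval consensus for multiagent networks,'' arXiv:1802.01054, 2018.
\bibitem{ZZXD} Y. Zou, Z. Zuo, K. Xia, and Z. Ding, ``Consensus of saturated multiagent systems: Tolerance to nonidentical asymmetric saturation levels,'' \emph{IEEE Trans. Autom. Control}, pp. 1804--1811, 2024.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version),'' arXiv:1102.2361, 2011.
\bibitem{MP} E. G. Mishchenko and P. F. Pshenichka, ``Reversible temperature exchange upon thermal contact,'' arXiv:1702.08845, 2017.
\bibitem{COK} J. Czartowski, A. de Oliveira Junior, and K. Korzekwa, ``Thermal recall: Memory-assisted Markovian thermal processes,'' arXiv:2303.12840, 2023.
\bibitem{FR} T. Fritz and N. Rivera, ``Dynamics from iterated averaging,'' arXiv:2508.21416, 2025.
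\end{thebibliography}

\end{document}
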